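# Sharp limits of parameter tuning for the two-point modulus-based AOR iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-point modulus-based AOR method for the linear complementarity problem with $\Omega=\omega\,\mathrm{diag}(A)$. The worst case is taken over the $H_+$-matrices, of all orders, whose absolute Jacobi matrix has spectral radius at most $\mu\in(0,1)$. For $\omega>0$ and $0\le\beta\le\alpha\le1$, $\alpha\ne0$, we decide when the worst-case convergence factor is less than one, and in that case we find it exactly. The quasi-optimal choice $\omega=\alpha=\beta=1$ of Fang, Gu and Qiao turns out not to be worst-case optimal for any $\mu$. However, no fixed $\omega,\alpha>0$ and real $\beta$ improve its worst-case asymptotic rate by a factor greater than $3/(2\sqrt2)\approx1.0607$. With any such parameters, the method is in the worst case at least $\sqrt2$ times slower than the one-point modulus-based Jacobi method. Explicit parameters attain both constants in the limit $\mu\to1$.

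**Keywords** Linear complementarity problem, two-point iteration, convergence factor, optimal parameter, lower bound.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^{\mathrm T}(Az+q)=0.\tag{1.1}$$

Bai [1] introduced the modulus-based matrix splitting methods for (1.1). Wu and Li [15] evaluated the modulus at the preceding iterate and obtained the two-sweep, or two-point, modulus-based (TPMB) method. General, relaxed, accelerated and two-step versions followed [2, 9, 11, 12]; see the recent review [7]. As far as we know, the available $H_+$-matrix results for these methods are sufficient conditions, obtained by bounding the error with a nonnegative matrix.

Parameters have been selected by minimizing such bounds. For the one-point accelerated over-relaxation (AOR) method, Cvetković, Hadjidimos and Kostić [4] were led in this way to the Gauss–Seidel splitting with $\Omega=D=\mathrm{diag}(A)$. Fang, Gu and Qiao [5, Theorem 3.4] reached the same conclusion for the two-point AOR (TPMBAOR) method with $\Omega=\omega D$, $\omega\ge1$ and $0\le\beta\le\alpha\le1$. They call the choice $\omega=\alpha=\beta=1$ *quasi-optimal*.

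We determine how far this choice is from optimal for the nonlinear iteration itself. The criterion is the worst-case convergence factor over the class $\mathcal H_\mu$ of $H_+$-matrices whose absolute Jacobi matrix has spectral radius at most $\mu\in(0,1)$. The parameters are fixed during the iteration.

- Theorem 3.1 gives this factor exactly, whenever it is less than one, for all $\omega>0$ and $0\le\beta\le\alpha\le1$, $\alpha\neq0$. The quasi-optimal choice has the factor $r_0=(\mu+\sqrt{\mu^2+8\mu})/4$.
- Theorems 3.2 and 3.3 show that the infimum $r_*$ of the factor over all $\omega,\alpha>0$ and $\beta\in\mathbb R$ satisfies
$$1<\frac{\ln r_*}{\ln r_0}\le\frac3{2\sqrt2},\qquad \frac{\ln\mu}{\ln r_*}\ge\sqrt2 .$$
Both $3/(2\sqrt2)$ and $\sqrt2$ are sharp as $\mu\to1$. Any improvement on $r_0$ requires both $\omega<1$ and $\alpha<1$.
- Suppose that an arbitrary positive diagonal $\Omega$, and an arbitrary lower triangular splitting matrix with positive diagonal and no fill-in, are tuned to the matrix. Even then the worst-case rate improves by a factor of at most $9/8$.

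For $\mu$ near one, the improved parameters violate the spectral radius condition of [5, 15], so their convergence needs a different proof. We show that the worst case of the iteration is that of its linear pieces. Such a statement is false for general second-order recurrences with a slope-restricted nonlinearity [6].

The correlation inequalities in our proof are of Zames–Falb type [16]; see [8] for their use in the analysis of algorithms. Testing parameters against a whole class of $H$-matrices follows Neumaier and Varga [10]. The use of the Schwarz–Pick lemma to limit what a feedback can achieve goes back at least to Tannenbaum [14].

Section 2 fixes the notation, and Section 3 contains the results and their proofs. Section 4 evaluates the formulas, and Section 5 lists what remains open.

## 2. Preliminary

Write $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular. For $0<\mu<1$, let $\mathcal H_\mu$ consist of the real square matrices, of all orders, that have positive diagonal and satisfy
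$$\rho(B)\le\mu,\qquad B=D^{-1}(|L|+|U|).$$
The union of these classes is the class of $H_+$-matrices, for which (1.1) has a unique solution $z^*$.

Let $A=M-N$, let $\Omega$ be positive diagonal, and let $\gamma>0$. By [1], the equation
$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q\tag{2.1}$$
has the unique solution $x^*=\frac\gamma2(z^*-\Omega^{-1}(Az^*+q))$, and $z^*=(|x^*|+x^*)/\gamma$. Both methods below set $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.

**Method 2.1** (one-point, [1]).
$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q.\tag{2.2}$$

**Method 2.2** (two-point, [15]).
$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k-1)}|-\gamma q.\tag{2.3}$$

We consider
$$\Omega=\mathrm{diag}(\omega_i)D,\qquad M=\mathrm{diag}(a_i)D-\theta L,\qquad \omega_i>0,\ a_i>0,\ \theta\in\mathbb R.\tag{2.4}$$
The AOR splitting $M_{\alpha\beta}=(D-\beta L)/\alpha$ has $a_i=a=1/\alpha$ and $\theta=\beta/\alpha$. The range treated in [5] is
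$$0\le\beta\le\alpha\le1,\quad\alpha\ne0,\qquad\text{that is,}\qquad a\ge1,\quad0\le\theta\le1.\tag{2.5}$$

**Definition 2.1.** The *convergence factor* $R(A;\Omega,M)$ of Method 2.2 is the infimum of the numbers $r>0$ with the following property. For every $q$ and every bounded set of initial vectors, there is $K$ such that $\|z^{(k)}-z^*\|_2\le Kr^k$ for all $k$. Put
$$R_\mu(\omega,\alpha,\beta)=\sup_{A\in\mathcal H_\mu}R(A;\omega D,M_{\alpha\beta}),\qquad r_*=\inf_{\omega,\alpha>0,\ \beta\in\mathbb R}R_\mu(\omega,\alpha,\beta).$$
A factor $R<1$ corresponds to the *asymptotic rate* $-\ln R$.

Set $e^{(k)}=x^{(k)}-x^*$ and $d^{(k)}=|x^{(k)}|-|x^*|$, so that $z^{(k)}-z^*=(e^{(k)}+d^{(k)})/\gamma$. With
$$c_i=\omega_i+a_i,\qquad u_i=a_i-1,\qquad v_i=1-\omega_i,$$
equations (2.1), (2.3) and (2.4) give, for $k\ge1$,
$$\begin{aligned}c_ie_i^{(k+1)}-u_ie_i^{(k)}+v_id_i^{(k-1)}=\big[&D^{-1}L\big(\theta e^{(k+1)}+(1-\theta)e^{(k)}+d^{(k-1)}\big)\\&+D^{-1}U\big(e^{(k)}+d^{(k-1)}\big)\big]_i.\end{aligned}\tag{2.6}$$
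For $s=\pm1$, written $\pm$ in subscripts, define
$$p_{i,s}(\lambda)=c_i\lambda^2-u_i\lambda+sv_i,\qquad \ell^\vartheta_s(\lambda)=\vartheta\lambda^2+(1-\vartheta)\lambda+s.\tag{2.7}$$
We drop the index $i$ from quantities that do not depend on it. Note that
$$p_{i,+}(1)=2,\qquad p_{i,+}(-1)=2a_i,\qquad p_{i,-}(1)=2\omega_i.\tag{2.8}$$

Under (2.5), let
$$\Lambda_\mu(\omega,\alpha,\beta)=\max\big\{|\lambda|:\ \lambda\in\mathbb C,\ |p_s(\lambda)|\le\mu|\ell_s^\vartheta(\lambda)|\text{ for some }s=\pm1,\ \vartheta\in\{0,\theta\}\big\}.\tag{2.9}$$
The maximum exists because $c>1$. For $\omega=\alpha=1$ we have $p_s=2\lambda^2$. The triangle inequality then gives $\Lambda_\mu(1,1,\beta)=r_0$, the positive root of $r^{-2}+r^{-1}=2/\mu$.

**Remark 2.1.** Let $t>0$ satisfy $ct^2>|u|t+|v|$, and suppose that $|p_s|\ge\mu|\ell_s^\vartheta|$ on $|\lambda|=t$ for $s=\pm1$ and $\vartheta=0,1$. Then $\Lambda_\mu\le t$. Indeed, the inequality extends to $\vartheta\in[0,1]$ by convexity. The function $\mu\ell_s^\vartheta/p_s$ is analytic on $|\lambda|\ge t$ and has modulus less than one at infinity, so the maximum principle applies.

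Our test matrices are the $M$-matrices
$$A_n=I-\mu\Pi_n\in\mathcal H_\mu,\qquad n\ge3,$$
and their transposes. Here $\Pi_n$ is the cyclic permutation matrix with ones in the positions $(i,i+1)$ and $(n,1)$.

## 3. Main results

We begin with an inequality for scalar sequences. Call $\varphi:\mathbb R\to\mathbb R$ a *modulus increment* if $\varphi(e)=|w+e|-|w|$ for some $w\in\mathbb R$, or $\varphi(e)=e$, or $\varphi(e)=-e$. For $f=(f_2,f_1,f_0)\in\mathbb R^3$ and a real sequence $(e_k)_{k\in\mathbb Z}$, put
$$f(\zeta,s)=f_2\zeta^2+f_1\zeta+sf_0,\qquad f[e]_k=f_2e_{k+1}+f_1e_k+f_0\varphi(e_{k-1}).$$

**Lemma 3.1.** *Let $\varphi$ be a modulus increment, and let $f,g\in\mathbb R^3$ satisfy*
$$f_2>|f_1|+|f_0|,\qquad f_2f_1\le g_2g_1,\qquad |g(\zeta,s)|\le|f(\zeta,s)|\quad(|\zeta|=1,\ s=\pm1).$$
*If $e_k=0$ for $k<0$, then $\sum_{k\le T}g[e]_k^2\le\sum_{k\le T}f[e]_k^2$ for every $T\ge0$.*

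**Proof.** The two sums involve only the terms $e_k$ with $k\le T+1$. Redefine the later terms so that $f[e]_k=0$ for $k>T$. Since $|\varphi(e)|\le|e|$ and $f_2>|f_1|+|f_0|$, the new sequence decays geometrically. It is therefore enough to prove
$$Q=\sum_{k\in\mathbb Z}\big(f[e]_k^2-g[e]_k^2\big)\ge0.$$

Put $d_k=\varphi(e_k)$, $\xi_k=(e_k+d_k)/2$, $\eta_k=(e_k-d_k)/2$, and
$$X_j=\sum_k\xi_{k+j}\xi_k,\qquad Y_j=\sum_k\eta_{k+j}\eta_k,\qquad Z_j=\sum_k\xi_{k+j}\eta_k.$$
We claim that
$$Z_0\ge0,\qquad Z_0\ge Z_1,\qquad Z_0\ge Z_{-1}.\tag{3.1}$$
There are three cases.

- If $w\ge0$, then $\eta_k\le0$ and $\xi_k\ge-w$, with $\xi_k=-w$ whenever $\eta_k\neq0$. Thus $\xi_k\eta_k\ge\max\{0,\xi_j\eta_k\}$ for all $j,k$.
- If $w<0$, then $\xi_k\ge0$ and $\eta_k\le|w|$, with $\eta_k=|w|$ whenever $\xi_k\ne0$. Thus $\xi_k\eta_k\ge\max\{0,\xi_k\eta_j\}$ for all $j,k$.
- If $\varphi$ is linear, then $\xi$ or $\eta$ vanishes identically.

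This proves (3.1), and nothing else about $\varphi$ will be used.

Define
$$E_0=\tfrac12\sum(e_k^2+d_k^2),\qquad E_1=\sum(e_{k+1}-e_k)^2,$$
$$E_2=\sum(e_k-d_{k-1})^2,\qquad E_3=\sum(e_{k+1}-d_{k-1})^2 .$$
Comparing coefficients gives
$$Q=b_0E_0+b_1E_1+b_2E_2-b_3E_3+2b_4Z_0,\tag{3.2}$$
where
$$b_0=f(1,1)^2-g(1,1)^2,\qquad b_1=g_2g_1-f_2f_1,\qquad b_2=g_1g_0-f_1f_0,$$
$$b_3=f_2f_0-g_2g_0,\qquad b_4=f(1,1)f(1,-1)-g(1,1)g(1,-1).$$
Since $f(1,\pm1)>0$, the hypotheses give $b_0,b_1,b_4\ge0$.

Changing the signs of $d$, $f_0$ and $g_0$ together preserves $Q$, the hypotheses on $f,g$, and (3.1). It changes the sign of $b_2$, so we may assume $b_2\ge0$. If $b_3\le0$, then (3.2) finishes the proof. Otherwise we rescale $f$ and $g$ so that $b_3=1$. Since $E_3\le4E_0$, only the case $b_0<4$ remains. Write $b_0=4(1-h)^2$ with $0<h\le1$.

For $|\zeta|=1$ and $x=\operatorname{Re}\zeta$, let $F_s(x)=|f(\zeta,s)|^2-|g(\zeta,s)|^2\ge0$. Then
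$$F_+(x)=b_0+2(b_1+b_2)(1-x)-4(1-x^2),$$
$$F_-(1)=b_0+4b_2-4,\qquad F_-(-1)=b_0+4b_1-4.$$
Letting $x\uparrow h$ in $F_+(x)/(1-x)\ge0$ gives $b_1+b_2\ge4h$. The other two values give $b_1,b_2\ge2h-h^2$. Decreasing $b_1$ or $b_2$ does not increase the right side of (3.2), so we may replace them by
$$b_1=2h+\delta,\qquad b_2=2h-\delta,\qquad|\delta|\le h^2\le h.$$

Substituting $e=\xi+\eta$ and $d=\xi-\eta$, we find
$$E_0=X_0+Y_0,\qquad E_1+E_2=4(E_0+Z_0-X_1-Z_{-1}),\qquad E_1-E_2=4(Z_0-Y_1-Z_1),$$
$$\Sigma:=\sum(e_{k+1}+d_{k-1}-2h\xi_k)^2=4E_0-E_3-4h(2X_1+Z_{-1}-Z_1)+4h^2X_0 .$$
Consequently
$$\begin{aligned}Q&\ge4(1-h)^2E_0+2h(E_1+E_2)+\delta(E_1-E_2)-E_3\\&=\Sigma+4(h^2Y_0-\delta Y_1)+4h(Z_0-Z_{-1})+4(h+\delta)(Z_0-Z_1).\end{aligned}$$
Each of the four terms is nonnegative, by $|Y_1|\le Y_0$ and (3.1). □

The lower bounds come from the linear pieces of (2.3). For $S=\mathrm{diag}(s_i)$ with $s_i=\pm1$, put
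$$P_S(\lambda)=\lambda^2(\Omega+M)-\lambda N-(\Omega-A)S,\qquad\chi_S=\det P_S.$$
Call a zero $\lambda$ of $\chi_S$ *visible* if $P_S(\lambda)$ has a null vector $y$ with $y_i\ne0$ for some $i$ with $s_i=1$. For $A=A_n$ and the matrices (2.4),
$$\chi_S(\lambda)=\prod_{i=1}^np_{i,s_i}(\lambda)-\mu^n\ell^\theta_{s_1}(\lambda)\prod_{i=2}^n(\lambda+s_i).\tag{3.3}$$

**Lemma 3.2.** *If $\lambda$ is a visible zero, then $R(A;\Omega,M)\ge\min\{1,|\lambda|\}$.*

**Proof.** We may assume $\lambda\ne0$ and $\|y\|_\infty=1$. Choose $q$ in (2.1) so that $x^*=(s_1,\dots,s_n)^{\mathrm T}$. Given $T\ge1$, choose $b\in\mathbb C$ with $|b|=\min\{1,|\lambda|^{-T}\}$ and $b\lambda^Ty_i>0$.

For $0\le k\le T$, the vectors $x^{(k)}=x^*+\operatorname{Re}(b\lambda^ky)$ satisfy $|x^{(k)}|=Sx^{(k)}$. Hence they are iterates of (2.3). Their initial vectors are bounded independently of $T$, and
$$z_i^{(T)}-z_i^*=\frac2\gamma|y_i|\min\{1,|\lambda|\}^T.\qquad\square$$

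The next lemma is an instance of the Beraha–Kahane–Weiss theorem [3]. We include a short proof along the lines of [13].

**Lemma 3.3.** *Let (2.5) hold and $\Omega=\omega D$. Suppose that $|p_s(\lambda_*)|=\mu|\ell^\vartheta_s(\lambda_*)|\ne0$, where $\vartheta\in\{0,\theta\}$. If $\vartheta=0$, take $A=A_n$ and $S=\mathrm{diag}(1,s,\dots,s)$. Otherwise take $A=A_n^{\mathrm T}$ and $S=\mathrm{diag}(s,\dots,s,1)$. Then every neighborhood of $\lambda_*$ contains a visible zero of $\chi_S$ for all large $n$.*

**Proof.** We have $\chi_S=p_+p_s^{n-1}(1-\psi\phi^{n-1})$ with $\phi=\mu\ell_s^\vartheta/p_s$. Here $\psi=\mu\ell_+^\theta/p_+$ in the first case and $\psi=\mu\ell^0_+/p_+$ in the second.

Since $|\phi(\infty)|<1=|\phi(\lambda_*)|$, the function $\phi$ is not constant, and the set $|\phi|=1$ has no isolated point. Inside the given neighborhood, choose a closed disc centered on this set on which $p_+,p_s,\phi,\psi$ do not vanish.

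Suppose that $\chi_S$ has no zero in the disc for infinitely many $n$. For these $n$, the functions $\frac1n\ln|1-\psi\phi^{n-1}|$ are harmonic and uniformly bounded above. They tend to $0$ where $|\phi|<1$ and to $\ln|\phi|>0$ where $|\phi|>1$. Both sets have interior points in the disc. By Harnack's compactness theorem, a subsequence has a harmonic limit. This limit vanishes on an open set but not identically, which is impossible.

At a zero in the disc, the cyclic equations $P_S(\lambda)y=0$ make each component of $y$ a nonzero multiple of the next. So no component of a null vector vanishes, and the zero is visible. □

**Theorem 3.1.** *Let $0<\mu<1$ and let (2.5) hold.*

*(i) If $A\in\mathcal H_\mu$, $\Omega=\mathrm{diag}(\omega_i)D$ and $\Lambda=\max_i\Lambda_\mu(\omega_i,\alpha,\beta)<1$, then $R(A;\Omega,M_{\alpha\beta})\le\Lambda$.*

*(ii) For every $\omega>0$,*
$$\min\{1,R_\mu(\omega,\alpha,\beta)\}=\min\{1,\Lambda_\mu(\omega,\alpha,\beta)\}.$$
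*In particular, $R_\mu(1,1,1)=r_0$.*

**Proof.** (i) Fix $r\in(\Lambda,1)$ and let $t\in\{1,r\}$. Put $\tilde e_{i,k}=t^{-k}e_i^{(k)}$ for $k\ge0$, and $\tilde e_{i,k}=0$ for $k<0$. Suppose for the moment that there are modulus increments $\varphi_i$ with
$$t^{-k}d_i^{(k)}=\varphi_i(\tilde e_{i,k})\qquad\text{for all }i\text{ and all }k\ge0.\tag{3.4}$$
We show that then
$$\sum_{k\ge0}t^{-2k}\|e^{(k)}\|_2^2\le K\big(\|e^{(0)}\|_2^2+\|e^{(1)}\|_2^2\big),\tag{3.5}$$
with $K>1$ independent of the initial vectors.

By (2.9) and compactness, there is $\mu'>\mu$ such that $|p_{i,s}|\ge\mu'|\ell_s^\vartheta|$ on $|\lambda|=t$ for all $i$, $s$ and $\vartheta\in\{0,\theta\}$. The polynomials $p_{i,s}$ have no zeros in $|\lambda|\ge t$. Therefore $p_{i,s}(\pm t)>0$, that is, $c_it^2>|u|t+|v_i|$.

So Lemma 3.1 applies to
$$f^i=(c_it^2,-ut,v_i),\qquad g=\mu'(\vartheta t^2,(1-\vartheta)t,1).$$
Its sign condition holds because (2.5) gives $f^i_2f^i_1\le0\le g_2g_1$.

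Let $W_i=(\sum_{k\le T}f^i[\tilde e_i]_k^2)^{1/2}$. The terms with $k\le0$ involve only $e^{(0)}$ and $e^{(1)}$. For $k\ge1$, multiply (2.6) by $t^{1-k}$. Minkowski's inequality and Lemma 3.1 then give
$$W_i\le K_1\big(\|e^{(0)}\|_2+\|e^{(1)}\|_2\big)+\frac1{\mu'}\sum_jB_{ij}W_j .$$
Since $\rho(B)<\mu'$, we have $(I-B/\mu')^{-1}\ge O$. Hence $W_i\le K_2(\|e^{(0)}\|_2+\|e^{(1)}\|_2)$, uniformly in $T$. Minkowski's inequality also gives
$$(c_it^2-|u|t-|v_i|)\Big(\sum_{k\le T+1}\tilde e_{i,k}^2\Big)^{1/2}\le W_i,$$
and (3.5) follows.

First take $t=1$. Then (3.4) holds with $\varphi_i(e)=|x_i^*+e|-|x_i^*|$. Let $V_j=\sum_{k\ge j}\|e^{(k)}\|_2^2$. Applying (3.5) from step $j$ gives $V_j\le K(V_j-V_{j+2})$, so $V_{j+2}\le(1-1/K)V_j$. Thus $e^{(k)}\to0$ uniformly on bounded sets of initial vectors.

For such a set, there is a step after which $|e_i^{(k)}|<|x_i^*|$ for every $i$ with $x_i^*\ne0$. Restart the count at that step and take $t=r$. Now (3.4) holds with $\varphi_i(e)=\operatorname{sign}(x_i^*)e$ if $x_i^*\ne0$, and with $\varphi_i(e)=|e|$ if $x_i^*=0$. By (3.5), $R(A;\Omega,M_{\alpha\beta})\le r$. Let $r\downarrow\Lambda$.

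(ii) The inequality "$\le$" follows from (i). For the converse, let $\lambda_*$, $s$ and $\vartheta$ attain the maximum in (2.9). The point $\lambda_*$ is not interior to the set of admissible $\lambda$, so $|p_s(\lambda_*)|=\mu|\ell_s^\vartheta(\lambda_*)|$.

By (2.8), $p_s$ and $\ell_s^0$ have no common zero. Every zero of $p_s$ is therefore interior to that set, and so $p_s(\lambda_*)\ne0$. Lemmas 3.3 and 3.2 now give $R_\mu\ge\min\{1,|\lambda_*|\}$. □

A first consequence is the exact extent to which the hypothesis $\Omega\ge D$ of [5, Theorem 3.4] can be weakened uniformly in $A$.

**Corollary 3.1.** *Let (2.5) hold, let $a=1/\alpha$, and put*
$$\omega_\alpha=\max\Big\{2-a,\ \frac{1-a+\sqrt{1+2a}}2\Big\}\le1 .$$
*If $A$ is an $H_+$-matrix and the positive diagonal matrix $\Omega$ satisfies $\Omega\ge\omega_\alpha D$, then the TPMBAOR method converges for all $q$ and all initial vectors. If $0<\omega<\omega_\alpha$, then there are an $M$-matrix $A$ and a vector $q$ such that, with $\Omega=\omega D$, we have $z^{(k)}\not\to z^*$ for almost every pair of initial vectors.*

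**Proof.** Let $|\lambda|=1$ and $x=\operatorname{Re}\lambda$. We have $c-|u|-|v|=2\min\{1,\omega\}>0$. If $\omega\ge1$, it follows that $|p_s|\ge2\ge|\ell_s^\vartheta|$.

Let $\omega<1$. Then
$$|p_+|^2-|\lambda+1|^2=2(1-x)\big[(2\omega+a)^2-4(\omega+a)\big]+4cv(1-x)^2 .$$
Also, $|p_-|^2-|\lambda-1|^2$ is concave in $x$. Its value is $4\omega^2$ at $x=1$ and $4(\omega+a-1)^2-4$ at $x=-1$. Thus $|p_s|\ge|\ell_s^0|$ holds on the circle for both signs if and only if $\omega\ge\omega_\alpha$.

In that case $|p_s|\ge|\ell_s^1|$ as well. To see this, use
$$p_s/\lambda=(c+sv)x-u+\mathrm i(c-sv)\operatorname{Im}\lambda,\qquad c+v=a+1\ge2,\qquad u\ge0 .$$
The imaginary part gives $|p_-|\ge2|\operatorname{Im}\lambda|=|\ell_-^1|$. For $x\le0$, the real part gives $|p_+|\ge2|x|=|\ell^1_+|$. For $x\ge0$ we have $|p_+|\ge|\lambda+1|\ge2x$.

As in Remark 2.1, it follows that $|\ell_s^\vartheta/p_s|\le1$ on $|\lambda|\ge1$ whenever $\omega\ge\omega_\alpha$. So $\Lambda_\mu<1$ for every $\mu<1$, and Theorem 3.1(i) gives convergence.

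Now let $\omega<\omega_\alpha$. Choose $\mu\ne1-\omega$ so close to one that, for some $s$, we have $|p_s|<\mu|\lambda+s|$ at a point of the unit circle. Equality holds at a point further out on the same ray. By Lemma 3.3, for $A=A_n$ with $n$ large and $S=\mathrm{diag}(1,s,\dots,s)$, the polynomial $\chi_S$ has a zero outside the closed unit disc. Choose $q$ as in Lemma 3.2.

The map $(x^{(k)},x^{(k-1)})\mapsto(x^{(k+1)},x^{(k)})$ has finitely many affine pieces. They are invertible, because $\Omega-A_n=(\omega-1)I+\mu\Pi_n$ is. An orbit that converges to $(x^*,x^*)$ eventually lies in the stable affine subspace at that point, which is a proper subspace. Hence the initial pairs with $x^{(k)}\to x^*$ form a null set.

It remains to show that $z^{(k)}\to z^*$ implies $x^{(k)}\to x^*$. If $z^{(k)}\to z^*$, then $d^{(k)}=-e^{(k)}+o(1)$ and $e_1^{(k)}\to0$. Let $\mathsf T$ be the forward shift in $k$. By (2.6),
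$$p_-(\mathsf T)e_i=\mu(\mathsf T-1)e_{i+1}+o(1)\quad(i<n),\qquad p_-(\mathsf T)e_n=o(1).$$
Induction upward and downward in $i$ gives $(\mathsf T-1)^{i-1}e_i\to0$ and $p_-(\mathsf T)^{n-i+1}e_i\to0$. These two polynomials in $\mathsf T$ are coprime by (2.8), so $e_i\to0$. □

We turn to lower bounds that hold even when the parameters are chosen with knowledge of the matrix. For each $n$, choose $\Omega_n$ and $M_n$ of the form (2.4) for $A_n$, in any way, and put
$$R_n=R(A_n;\Omega_n,M_n).$$
For $A_n$, the form (2.4) covers every positive diagonal $\Omega$. It also covers every lower triangular $M$ that has positive diagonal and vanishes wherever $A_n$ does.

**Lemma 3.4.** *Suppose that $\liminf R_n<r<1$. Along a subsequence, the empirical distributions of the triples $(c_i,u_i,v_i)$, $2\le i\le n$, converge weakly to a probability measure $\pi$ with compact support. On this support, $c-u+v=2$ and $cr^2>|u|r+|v|$. Moreover,*
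$$\exp\int\ln|c\lambda^2-u\lambda+sv|\,d\pi\ \ge\ \mu|\lambda+s|\qquad(|\lambda|\ge r,\ s=\pm1).\tag{3.6}$$

**Proof.** Choose $0<r_1<r_2<r$ and a subsequence on which $R_n<r_1$. The proof has three steps.

I) *If $s_1=1$, all zeros of $\chi_S$ lie in $|\lambda|<r_1$.*

By (2.8) and (3.3), $\chi_S(1)>0$. A null vector $y$ at a zero $\lambda\ne1$ satisfies
$$p_{i,s_i}(\lambda)y_i=\mu(\lambda+s_{i+1})y_{i+1}\qquad(i<n).$$
If $y_i=0$ whenever $s_i=1$, then $y_1=0$, and induction gives $y=0$. So every zero is visible, and Lemma 3.2 applies.

II) *For $i\ge2$, we have $c_ir_1^2\ge|u_i|r_1+|v_i|$.*

The polynomial $\chi_S$ has degree $2n$ and a positive leading coefficient. By I), it is positive for real $\lambda$ with $|\lambda|\ge r_1$. The expression (3.3) is affine in each of $s_2,\dots,s_n$, so it remains positive when these range over $[-1,1]$.

Let $\lambda$ be real with $r_1\le|\lambda|\le1$. Pick $j\notin\{1,i\}$ and set $s_j=-\lambda$. The second term of (3.3) vanishes, so $p_{i,s}(\lambda)\ne0$ for every $s\in[-1,1]$. By continuity and $p_{i,+}(\pm1)>0$, all these values are positive. Taking $\lambda=\pm r_1$ and $s=\pm1$ proves II).

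In particular, the zeros of $p_{i,\pm}$ lie in $|\lambda|\le r_1$ for $i\ge2$. The conditions $c-u+v=2$ and $cr_1^2\ge|u|r_1+|v|$ imply $|u|+|v|\le cr_1$ and $2/(1+r_1)\le c\le2/(1-r_1)$. They therefore define a compact set, and a further subsequence gives $\pi$.

III) *Inequality (3.6) holds.*

Take $S=\mathrm{diag}(1,s,\dots,s)$ and $X=p_{1,+}\prod_{i\ge2}p_{i,s}$. By (3.3), $\deg(X-\chi_S)\le n+1$. Newton's identities show that the zeros of $X$ and of $\chi_S$ have the same $j$th power sums for $1\le j\le n-2$.

Hence the zeros $\lambda_1,\lambda_2$ of $p_{1,+}$ satisfy $|\lambda_1^j+\lambda_2^j|\le4nr_1^j$ for these $j$. Use this for $j=\lfloor n/2\rfloor-1$ and for $2j$, together with
$$(\lambda_1^j-\lambda_2^j)^2=2(\lambda_1^{2j}+\lambda_2^{2j})-(\lambda_1^j+\lambda_2^j)^2 .$$
We obtain $|\lambda_1|^j,|\lambda_2|^j\le5nr_1^j$. So for large $n$, all zeros of $X$ lie in $|\lambda|\le r_2$.

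Fix $\lambda$ with $|\lambda|>r_2$. Expanding the logarithm at infinity gives
$$\Big|\log\frac{\chi_S(\lambda)}{X(\lambda)}\Big|\le\sum_{j\ge n-1}\frac{4n}j\Big(\frac{r_2}{|\lambda|}\Big)^j\longrightarrow0 .$$
Thus $|X(\lambda)-\chi_S(\lambda)|\le|X(\lambda)|$ for large $n$, that is,
$$\mu^n|\ell_+^\theta(\lambda)|\,|\lambda+s|^{n-1}\le|p_{1,+}(\lambda)|\prod_{i\ge2}|p_{i,s}(\lambda)|.$$

The factor $p_{1,+}(\lambda)=2\prod_{j=1}^2(\lambda-\lambda_j)/(1-\lambda_j)$ is bounded in $n$. Suppose that $\lambda\neq1$ and that $(\lambda+1)/(\lambda^2-\lambda)$ is not real. Then $|\ell_+^\theta(\lambda)|=|\lambda+1+\theta(\lambda^2-\lambda)|$ has a positive lower bound independent of $\theta\in\mathbb R$.

Taking $(n-1)$th roots and passing to the limit gives the inequality in (3.6) on a dense subset of $|\lambda|>r_2$. Both sides are continuous in that region, so (3.6) follows. □

Put $\kappa=3-2\sqrt2$, so that $\kappa^2=6\kappa-1$ and $5\kappa<1$. Define
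$$\underline r=\frac1{1+\sqrt2\,(\mu^{-1/2}-1)},\qquad \hat r=\frac3{\sqrt{18/\mu-2}-1}.$$
These are the roots in $(0,1)$ of
$$r^{-2}+(1-\nu)r^{-1}+\nu=2/\mu\tag{3.7}$$
for $\nu=\kappa$ and $\nu=1/3$, respectively. The root for $\nu=0$ is $r_0$.

**Theorem 3.2.** *Let $0<\mu<1$, and let $R_n$ be as above.*

*(i) If $\Omega_n=\omega I$ and $M_n=M_{\alpha\beta}$, where $\omega,\alpha>0$ and $\beta\in\mathbb R$ may depend on $n$, then $\liminf R_n\ge\underline r$.*

*(ii) If, in addition, $\omega\ge1$ or $\alpha\ge1$ for each $n$, then $\liminf R_n\ge r_0$.*

*(iii) For arbitrary $\Omega_n$ and $M_n$ of the form (2.4), $\liminf R_n\ge\hat r$.*

**Proof.** There is nothing to prove if $\liminf R_n\ge1$. Otherwise let $\liminf R_n<r<1$ and take $\pi$ from Lemma 3.4. Put
$$m=1+r,\qquad\hat c=cr^2/\mu,\qquad\hat u=ur/\mu,\qquad\hat v=v/\mu .$$
On the support of $\pi$, we have $\hat c>|\hat u|+|\hat v|$ and
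$$J:=\hat c-r\hat u+r^2\hat v=2r^2/\mu .$$
The left side of (3.7) decreases in $r$. It is therefore enough to prove $J\ge m-\nu r(1-r)$, with $\nu=\kappa$, $0$ and $1/3$ in the three cases.

(i) Here $\pi$ is a point mass. Using (3.6) at $(s,\lambda)=(1,r)$, $(-1,-r)$ and $(-1,r)$, we get
$$\hat c-\hat u+\hat v=m+2\sigma,\qquad\hat c+\hat u-\hat v=m+2\varepsilon,\qquad\hat c-\hat u-\hat v\ge1-r$$
for some $\sigma,\varepsilon\ge0$. Equivalently,
$$\hat c=m+\sigma+\varepsilon,\qquad\hat u=\hat v+\varepsilon-\sigma,\qquad\hat v\le r+\sigma .$$
It follows that
$$J=m+m\sigma+(1-r)\varepsilon-r(1-r)\hat v.\tag{3.8}$$
Put $\delta=\hat v-\kappa-\varepsilon$. By (3.8), the desired bound follows from $m\sigma\ge r(1-r)\delta$.

Suppose instead that $m\sigma<r(1-r)\delta$. Then $\delta>0$, and $y=\delta/\hat v$ lies in $(0,1)$. Square (3.6) at $s=1$ and $\lambda=r\zeta$, where $|\zeta|=1$ and $\operatorname{Re}\zeta=1-y$. This gives
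$$4\sigma(m+\sigma)-2yH+4\hat c\hat vy^2\ge0,\qquad H:=4\hat c\hat v-\hat u(\hat c+\hat v)-r.$$
Since $\sigma/\delta<r(1-r)/m$ and $r(1-r)\le1/4$, we obtain
$$H\le2\hat c\delta+2r(1-r)\Big(1+\frac\sigma m\Big)\hat v\le2\hat c\delta+2\kappa(1-r)+\tfrac12(\delta+\varepsilon+\sigma\hat v).$$
On the other hand, direct substitution with $\kappa^2=6\kappa-1$ gives
$$H=(1-3\kappa)(1-r)+\delta(3m-2\kappa-\delta)+2m\varepsilon+\sigma(m+4\hat v+\sigma).$$
Subtracting, we find
$$0\ge(1-5\kappa)(1-r)+\delta\big(m-2\kappa-\delta-\tfrac12\big)+\varepsilon\big(2m-2\delta-\tfrac12\big)+\sigma\big(m+\sigma+\tfrac72\hat v-2\delta\big).$$

Because $\kappa+\delta\le\hat v\le r+\sigma$, the brackets that multiply $\delta$ and $\varepsilon$ are at least $-\sigma$ and $-2\sigma$, respectively. So the right side is at least
$$(1-5\kappa)(1-r)+\sigma\big(\tfrac72\hat v-3\delta-2\varepsilon\big).$$
This is positive since $\hat v>\delta+\varepsilon$, a contradiction.

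(ii) In the limit, $\hat v\le0$ or $\hat u\le0$. If $\hat v\le0$, then (3.8) gives $J\ge m$. If $\hat u\le0<\hat v$, then $J\ge\hat c\ge m$.

(iii) For $|\zeta|\le1$, the number $\hat c-\hat u\zeta+\hat v\zeta^2$ has positive real part. Using the principal logarithm, define the analytic functions
$$G(\zeta)=\exp\int\log(\hat c-\hat u\zeta+\hat v\zeta^2)\,d\pi,\qquad\Phi(\zeta)=\frac{1+r\zeta}{G(\zeta)}.$$
By (3.6) with $s=1$ and $\lambda=r/\zeta$, we have $|\Phi|\le1$ on the unit circle, and hence in the disc.

Clearly $G(r)=J$. Also $\hat c^2\ge(\hat c-\hat u+\hat v)(\hat c+\hat u-\hat v)$, so (3.6) at $(1,r)$ and $(-1,-r)$ gives $G(0)\ge m$. Thus $0<\Phi(0)\le1/m$, and the Schwarz–Pick lemma yields
$$\frac{1+r^2}J=\Phi(r)\le\frac{\Phi(0)+r}{1+r\Phi(0)}\le\frac{1+r+r^2}{1+2r}.$$
Therefore
$$J\ge m-\frac{r^2(1-r)}{1+r+r^2}\ge m-\frac13r(1-r).\qquad\square$$

Finally, we give parameters that beat the quasi-optimal ones and meet the bound in Theorem 3.2(i) asymptotically.

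**Theorem 3.3.** *Let $0<\mu<1$, and let $\bar r$ be the unique root in $(0,1)$ of*
$$r^{-2}+r^{-1}-\kappa(1-r)=2/\mu.\tag{3.9}$$

*(i) If*
$$\omega=1-\kappa\mu\bar r,\qquad\alpha=\frac1{1+\kappa\mu},\qquad0\le\beta\le\alpha,\tag{3.10}$$
*then $R_\mu(\omega,\alpha,\beta)=\bar r$. Hence $\underline r\le r_*\le\bar r<r_0$.*

*(ii) We have*
$$1<\frac{\ln r_*}{\ln r_0}\le\frac3{2\sqrt2},\qquad\frac{\ln\mu}{\ln r_*}\ge\sqrt2 .$$
*As $\mu\to1$, these ratios tend to $3/(2\sqrt2)$ and $\sqrt2$. So do the ratios with $\bar r$ in place of $r_*$.*

*(iii) The bound of Theorem 3.2(iii) satisfies $\hat r\ge\max\{r_0^{9/8},\mu^{3/4}\}$.*

**Proof.** (i) The left side of (3.9) decreases strictly from $+\infty$ to $2$ on $(0,1]$. For $r<1$ it is less than $r^{-2}+r^{-1}$. So $\bar r$ exists, is unique, and is less than $r_0$.

Write $r=\bar r$, $m=1+r$ and $b=\kappa r$. By (3.9) and (3.10), $cr^2=\mu m$ and $ur=v=\mu b$. In particular, $cr^2>ur+v$. Let $\lambda=sr\zeta$ with $|\zeta|=1$, and let $x=\operatorname{Re}\zeta$. Then
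$$\mu^{-2}|p_s(\lambda)|^2=|m\zeta^2-sb(\zeta-1)|^2=m^2+2b^2(1-x)-2sbm(1-x)(1+2x).$$
Since $|\ell_s^0(\lambda)|^2=m^2-2r(1-x)$, we get
$$\mu^{-2}|p_s|^2-|\ell_s^0|^2\ge2(1-x)(r+b^2-3bm)=2(1-x)(1-3\kappa)r(1-r)\ge0 .$$
The left side vanishes at $x=1$, so $\Lambda_\mu\ge r$.

Next put $w=1-x^2$ if $s=1$, and $w=x^2$ if $s=-1$. Then $0\le w\le1$, and
$$|\ell_s^1(\lambda)|^2=(1+r^2)^2-4r^2w,\qquad s(1-x)(1+2x)\le2w.$$
Using $m^2-(1+r^2)^2\ge2r(1-r)$, we obtain
$$\mu^{-2}|p_s|^2-|\ell_s^1|^2\ge w\big[2r(1-r)+4r^2-4bm\big]=2wrm(1-2\kappa)\ge0 .$$
By Remark 2.1, $\Lambda_\mu=r$. Theorem 3.1 gives $R_\mu=\bar r$, and Theorem 3.2(i) gives $r_*\ge\underline r$.

(ii) and (iii). Let $r=e^{-y}$ solve (3.7) with $\nu\in\{\kappa,1/3\}$, and put $\tau=1-\nu/3$. By convexity of the exponential,
$$e^{2\tau y}+e^{\tau y}\le(2\tau-1)e^{2y}+(2-2\tau)e^y+\tau e^y+1-\tau=\frac2\mu-2(1-\tau)(e^y-1)^2 .$$
Since $2/\mu=r_0^{-2}+r_0^{-1}$, this gives $r^\tau\ge r_0$. Convexity applied to the left side of (3.7) also gives $2/\mu\ge2e^{(3-\nu)y/2}$, that is, $r^{(3-\nu)/2}\ge\mu$.

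Taking $\nu=\kappa$ and using (i) proves the inequalities in (ii). Taking $\nu=1/3$ proves (iii).

As $\mu\to1$, expanding (3.7) and (3.9) at $r=1$ gives
$$1-r_0\sim\tfrac23(1-\mu),\qquad1-\underline r\sim1-\bar r\sim\frac{2(1-\mu)}{3-\kappa}=\frac{1-\mu}{\sqrt2}.$$
The limits in (ii) follow. □

**Remark 3.1.** (i) By Theorems 3.1(ii) and 3.2(ii), the quasi-optimal choice of [5] does minimize $R_\mu$ under the restriction $\omega\ge1$ made there. It also minimizes $R_\mu$ under the restriction $\alpha\ge1$. Varying only one of $\omega$ and $\alpha$ therefore cannot reveal the improvement (3.10).

(ii) Method 2.1 with $\Omega=M=D$ satisfies $|e^{(k+1)}|\le B|e^{(k)}|$. Its worst-case factor on $\mathcal H_\mu$ is thus $\mu$, attained for $A_n$ with $x^*>0$. The ratio $\ln\mu/\ln r_*$ compares this untuned one-point method with the best TPMBAOR method with $\Omega=\omega D$.

## 4. Numerical examples

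The numbers below are rounded values of the formulas in Section 3, not measured iteration data.

**Example 4.1.** Table 1 lists the quasi-optimal factor $r_0$, the factor $\bar r$ of the parameters (3.10), and the two lower bounds. For $\mu=0.99$, the interval $[\underline r,\bar r]$ that contains $r_*$ has length about $3\times10^{-6}$.

**Table 1.** Worst-case factors and the parameters (3.10)

| $\mu$ | $r_0$ | $\bar r$ | $\underline r$ | $\hat r$ | $\omega$ | $\alpha$ | $\ln\bar r/\ln r_0$ |
|---|---|---|---|---|---|---|---|
| 0.5 | 0.640388 | 0.634229 | 0.630602 | 0.620996 | 0.9456 | 0.9210 | 1.022 |
| 0.9 | 0.932549 | 0.929206 | 0.928938 | 0.925172 | 0.8565 | 0.8662 | 1.051 |
| 0.99 | 0.993326 | 0.992929 | 0.992926 | 0.992502 | 0.8313 | 0.8548 | 1.060 |

**Example 4.2.** Let $A$ be any $H_+$-matrix with $\rho(B)=\mu=0.99$, and use (3.10) with $\beta=0$. The quantity that [5, Lemma 3.1(ii)] requires to be less than one is
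$$\rho\big(|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|\big)=\frac{u+v+2\mu}c\approx1.159 .$$
That criterion does not establish convergence. By Theorem 3.3, the method nevertheless converges from all initial vectors, with a factor at most $\bar r<r_0$.

**Example 4.3.** In Corollary 3.1 we have $\omega_1=1$, $\omega_{1/2}=(\sqrt5-1)/2$ and $\omega_{1/4}=0$. So the condition $\Omega\ge D$ is sharp for the two-point Gauss–Seidel method on the class of all $H_+$-matrices. For $0<\alpha\le1/4$ and $0\le\beta\le\alpha$, every positive diagonal $\Omega$ gives convergence on that class.

## 5. Concluding remarks

On $\mathcal H_\mu$, the quasi-optimal TPMBAOR parameters can always be improved. With $\Omega=\omega D$, the supremum over $\mu$ of the possible gain in the worst-case asymptotic rate is exactly $3/(2\sqrt2)$. These results concern fixed parameters and the worst case over the class, and they do not exclude larger gains for particular matrices.

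Three questions remain open here. For fixed $\mu$, we have enclosed $r_*$ in $[\underline r,\bar r]$ without finding a closed form. We do not know the best constant, between $3/(2\sqrt2)$ and $9/8$, when the diagonal matrices in (2.4) are tuned entry by entry. Outside the range (2.5), the sign condition of Lemma 3.1 can fail, and we have proved only lower bounds for $R_\mu$.
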